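# The Limits of Completing the TD(λ) Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected update of linear TD(λ) is one of the two terms in the derivative of a quadratic measure of prediction error, which for λ = 0 is the Dirichlet error. Dayan (1992) considered supplying the other term by training backwards in time, and described how this goes wrong. This paper determines exactly how close any method can come to minimizing that error, in the worst case over finite absorbing Markov chains and linear representations, if it learns from complete sequences of observation vectors and rewards.

For λ = 0, the best ratio to the minimum that can be guaranteed is $1+\lfloor N^2/4\rfloor/(N+1)$ for undiscounted sequences of at most $N$ states. It is $\tfrac12\big(1+(1-\gamma^2)^{-1/2}\big)$ for sequences of unrestricted length with discount $\gamma<1$. Closed forms are given for every λ < 1. For fixed λ and long horizons, each member of the TD family has a worst-case ratio of order at least the square of the optimum. Adding a suitable multiple of the least mean squares update to TD(λ) attains the optimum exactly in the discounted case, and asymptotically to within a factor $4/\pi$ in the undiscounted case. The optimal ratios come from a general theorem that expresses them through an angle between past and future. The examples used to prove it also show that, with discounting, no such method has a better worst-case ratio than TD(0) for the mean square Bellman error.

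**Keywords.** Reinforcement learning, temporal differences, lower bounds, Dirichlet error, linear representations

## 1. Introduction

A system that predicts the future from a limited representation of its state cannot usually be right everywhere. It must settle for a compromise, and which compromise is best depends on how errors are charged. If the predictions serve to compare each state with its successors, an error that drifts slowly along a sequence does much less harm than one of the same size that jumps about. It is then natural to charge for changes in the error from one step to the next.

The temporal difference methods TD(λ) of Sutton (1988) come with just such a measure. Dayan (1992, section 2.6) studied them for linearly dependent representations. He wrote down the quadratic form that they might be expected to minimize, by analogy with the least mean squares (LMS) rule, which is TD(1). For λ < 1 they do not minimize it, because their expected update contains only one of the two terms in its derivative. He considered 'completing' the derivative with a term that trains later predictions towards earlier ones. He also reported examples, due to Werbos (1990) and to Sutton, in which such training gives wrong answers.

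The failure of one rule leaves room for others. A learner might store every sequence, wait for every outcome, and compute for as long as it likes. This paper shows that it still cannot complete the derivative, and finds the exact factor by which it must fall short in the worst case. That factor is attained by a rule that trains only forwards. For long horizons it is far smaller than the factor incurred by TD(λ) itself.

Dayan's form has since become important in its own right. TD is not in general a gradient method (Barnard, 1993). However, Ollivier (2018) showed that on reversible chains TD(0) does descend this form, a mixture of the Dirichlet and square errors, and that the Dirichlet error controls the bias of approximate policy gradients. Liu and Olshevsky (2021) and Lee and Orabona (2025) used the same form to measure progress towards the TD fixed point on general chains. The concern here is with its value relative to the true predictions.

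Two lines of work on lower bounds are closest. Sutton and Barto (2018, section 11.6) showed that the minimizer of the Bellman error cannot be learned, by exhibiting two chains that generate the same observations. Duan, Jin and Li (2021) gave a related bound for large state spaces. The use of indistinguishable chains below is taken from this work, which does not determine the best attainable factor. Mou, Pananjady and Wainwright (2023) and Amortila, Jiang and Szepesvári (2023) did study optimal approximation factors, following the upper bound of Tsitsiklis and Van Roy (1997). Their results for Markov chains concern errors charged state by state, and learning from single transitions. For the square error that obstacle disappears once complete sequences are available, since LMS then finds the minimum. The obstacle studied here remains.

Section 2 solves the problem for general quadratic costs on the sequence of errors. Section 3 evaluates the answer for Dayan's form, gives explicit rules, and compares them with the TD family. It also treats nonabsorbing chains and the Bellman error.

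## 2. Quadratic measures of error

A small example shows the difficulty. Every sequence has two states. The first has observation 0. On leaving it the system receives a reward $\xi=\pm1$, each with probability 1/2. The second state has observation $\xi$, and is followed by absorption with no reward. Predictions are $w$ times the observation. If $u_1,u_2$ are the errors at the two states, Dayan's form for λ = 0 is $\mathbb E[u_1^2-u_1u_2+u_2^2]$.

Two chains fit this description.

- In the *late* chain there is one starting state, of value 0, and the coin $\xi$ is tossed on leaving it. The form is $w^2$.
- In the *early* chain the coin has already been tossed, and there are two starting states that look alike, with values $\pm1$. The form is $1+w+w^2$.

No amount of data distinguishes them. A learner that finds the correct predictions on the late chain must choose $w=0$, and so pays 4/3 of the minimum on the early one.

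The following subsections show that a suitable extension of this example gives the worst case.

### 2.1. The main theorem

Consider a finite absorbing Markov chain with no inaccessible states. Let $Q$ be its transition matrix on the non-terminal states, $d_i$ the expected number of visits to state $i$ in one sequence, and $D=\operatorname{diag}(d_i)$. State $i$ is represented by a vector $\mathbf x_i$. These vectors are the columns of $X$, and need not be independent or distinct.

A sequence visits non-terminal states $i_1,\dots,i_m$. On leaving $i_t$ it yields a bounded reward $r_t$, whose distribution depends only on the transition made. For a discount factor $0<\gamma\le1$, the returns and the ideal predictions are

$$z_t=\sum_{s=t}^m\gamma^{s-t}r_s,\qquad e^*(i)=\mathbb E[z_t\mid i_t=i].$$

The terminal values of Sutton and Dayan are the case in which $\gamma=1$ and only $r_m$ is nonzero. The chain has *horizon* $N$ if $m\le N$ always. Horizon $N=\infty$ imposes no restriction.

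The form in Dayan's equation (25), with discounting included, is

$$L_\lambda(\mathbf w)=[X^{\rm T}\mathbf w-\mathbf e^*]^{\rm T}D(I-\gamma Q)(I-\gamma\lambda Q)^{-1}[X^{\rm T}\mathbf w-\mathbf e^*].\tag{1}$$

It helps to index errors by time instead of by state. Put $u_t=\mathbf w\cdot\mathbf x_{i_t}-e^*(i_t)$ for $t\le m$, and $u_t=0$ for $t>m$. Let $W$ be a symmetric positive definite $N\times N$ matrix. If $N=\infty$, require $W$ and its inverse to be bounded on $\ell^2$. Call such a $W$ *admissible*, and define

$$\|u\|^2=u^{\rm T}Wu,\qquad L(\mathbf w)=\mathbb E\|u\|^2.\tag{2}$$

Single bars will denote the Euclidean norm.

Equation (1) is of this kind. For any function $f$ on the non-terminal states, $f^{\rm T}DQ^jf=\mathbb E\sum_{t\le m-j}f(i_t)f(i_{t+j})$. Let $S$ be the shift, $(Su)_t=u_{t+1}$. Expanding (1) in powers of $Q$ gives (2) with $W=W_\lambda$, where

$$W_\lambda=\tfrac12(T_\lambda+T_\lambda^{\rm T}),\qquad T_\lambda=(I-\gamma S)(I-\gamma\lambda S)^{-1}.\tag{3}$$

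A *learner* is any procedure, possibly randomized, that maps $n$ independent sequences of observation vectors and rewards to a weight vector $\hat{\mathbf w}_n$. It may know $\gamma$, $N$ and $W$. It *has ratio* $R$ if

$$\limsup_{n\to\infty}\mathbb E L(\hat{\mathbf w}_n)\le R\min_{\mathbf w}L(\mathbf w)$$

for every chain of horizon $N$ and every representation.

The best ratio depends on the cosine of the angle between past and future:

$$k(W)=\sup_\tau\ \sup_{a,b}\frac{a^{\rm T}Wb}{\|a\|\,\|b\|},\qquad R^*=\frac1{1-k(W)^2}=\sup_\tau\ \sup_{a,b}\frac{\|a\|^2}{\|a-b\|^2}.\tag{4}$$

Here $a$ and $b$ are nonzero and finitely supported, $a$ on times $t\le\tau$ and $b$ on times $t>\tau$. Admissibility makes $R^*$ finite, because $|a|\le|a-b|$. This angle is a classical object in prediction theory (Helson & Szegő, 1960), although here it belongs to the cost and not to the process being predicted.

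Finally, any upper triangular matrix $T$ defines a *forward rule*. After each sequence this adds $\alpha\mathbf g$ to the weights, where

$$\mathbf g=\sum_{s\le t\le m}T_{st}\,[z_t-\mathbf w\cdot\mathbf x_{i_t}]\,\mathbf x_{i_s}.\tag{5}$$

Applying $I-\gamma S$ to the bracketed sequence gives the usual temporal differences $\delta_t$, so $T=T_\lambda$ gives TD(λ). To turn a forward rule into a learner, start at $\mathbf w_0=\mathbf 0$, take $\alpha$ to be any fixed positive multiple of $n^{-1/2}$, and output the average of $\mathbf w_0,\dots,\mathbf w_{n-1}$.

**Theorem W** *Let $2\le N\le\infty$ and $0<\gamma\le1$, and let $W$ be admissible. The least ratio of any learner is $R^*$. More precisely:*

*(i) Some forward rule, depending only on $W$, has ratio $R^*$.*

*(ii) For $0\le R<R^*$ there are $\epsilon>0$ and two chains of horizon $N$, with scalar observations and rewards in $[-1,1]$, such that for every $n$ and every learner,*

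$$\mathbb EL(\hat{\mathbf w}_n)>R\min_{\mathbf w}L(\mathbf w)+\epsilon\tag{6}$$

*on at least one of them. If $\gamma=1$, there are also two such chains with two-dimensional observations and a reward only at absorption.*

*(iii) Suppose the learner is also told the names of the states visited. For every $n$, inequality (6) still holds on some chain of horizon $N$ with at most $Cn^2$ states, and with scalar observations and rewards in $[-1,1]$. Here $\epsilon$ and $C$ depend only on $W$, $\gamma$ and $R$.*

### 2.2. Forward rules

Suppose that $T$ is upper triangular and that, for some $k<1$ and all finitely supported $u,v$,

$$|v^{\rm T}(W-T)u|\le k\,\|v\|\,\|u\|.\tag{7}$$

This subsection shows that its forward rule has ratio $1/(1-k^2)$. The underlying idea is known in numerical analysis as approximate symmetrization (Barrett & Morton, 1984). The potential argument is in the style of Schapire and Warmuth (1996).

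Fix weights $\mathbf w$ and $\mathbf w^\circ$, with error sequences $u$ and $u^\circ$, and let $v=u-u^\circ$. Given the states up to time $t\le m$, the return $z_t$ has mean $e^*(i_t)$. Only terms with $s\le t$ occur in (5), so

$$\mathbb E[(\mathbf w-\mathbf w^\circ)\cdot\mathbf g]=-\mathbb E[v^{\rm T}Tu].\tag{8}$$

This is the step that fails for backward terms. By (7), on every sequence,

$$\begin{aligned}2v^{\rm T}Tu&\ge 2v^{\rm T}Wu-2k\|v\|\|u\|\\&=\|v\|^2+\|u\|^2-\|u^\circ\|^2-2k\|v\|\|u\|\\&\ge(1-k^2)\|u\|^2-\|u^\circ\|^2.\end{aligned}\tag{9}$$

Condition (7) also bounds the operator norm $|T|_{\rm op}$ by $2|W|_{\rm op}$, and

$$|\mathbf g|^2\le 2|T|_{\rm op}^2\Big(\sum_{t\le m}|\mathbf x_{i_t}|^2\Big)\Big(|u|^2+\sum_{t\le m}[z_t-e^*(i_t)]^2\Big).$$

Hence there is a constant $G$ such that, for all $\mathbf w$,

$$\mathbb E|\mathbf g|^2\le G\,(1+L(\mathbf w)).\tag{10}$$

If $N$ is finite and observations and rewards have norm at most one, $G$ depends only on $N$ and $W$. In general it may depend on the chain. It is finite because $m$ has moments of all orders, and because the square error at each state is at most a constant times $L(\mathbf w)$.

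Combining (8), (9) and (10) gives

$$\mathbb E|\mathbf w_{j+1}-\mathbf w^\circ|^2\le\mathbb E|\mathbf w_j-\mathbf w^\circ|^2-\alpha(1-k^2-\alpha G)\,\mathbb EL(\mathbf w_j)+\alpha L(\mathbf w^\circ)+\alpha^2G.$$

Sum over $j<n$ and use the convexity of $L$. Provided that $\alpha G<1-k^2$,

$$\mathbb EL(\hat{\mathbf w}_n)\le\frac{L(\mathbf w^\circ)+|\mathbf w^\circ|^2/(\alpha n)+\alpha G}{1-k^2-\alpha G}.\tag{11}$$

Taking $\mathbf w^\circ$ to minimize $L$, and letting $n\to\infty$, proves the claim.

The weights also converge. They stay in the span of the $\mathbf x_i$. On that span the mean of $\mathbf g$ is $-A(\mathbf w-\mathbf w^\dagger)$ for a unique fixed point $\mathbf w^\dagger$, where $A$ has positive definite symmetric part because $T$ does. So, for some $\sigma,G'>0$, the quantity $Y_j=|\mathbf w_j-\mathbf w^\dagger|^2$ satisfies

$$\mathbb E[Y_{j+1}\mid\mathbf w_j]\le Y_j-2\sigma\alpha Y_j+G'\alpha^2(1+Y_j).$$

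Summing as before gives $\mathbb E|\hat{\mathbf w}_n-\mathbf w^\dagger|^2\to0$. Equations (8) and (9), applied at $\mathbf w^\dagger$, show that the fixed point itself satisfies $(1-k^2)L(\mathbf w^\dagger)\le\min L$.

### 2.3. The best forward rule

To prove part (i) it remains to satisfy (7) with $k=k(W)$. The tool is the finite-dimensional case of a theorem of Arveson (1975):

> The least distance, in operator norm, from an $N\times N$ matrix to an upper triangular matrix equals the largest norm of its submatrices with rows $\tau+1,\dots,N$ and columns $1,\dots,\tau$, for $1\le\tau<N$.

For a real matrix the triangular matrix can be chosen real, by taking real parts.

Let $N$ be finite. Cholesky factorization in the two possible orders gives $W=FF^{\rm T}=H^{\rm T}H$, with $F$ and $H$ invertible and upper triangular. Then $|F^{\rm T}v|=\|v\|$, $|Hu|=\|u\|$, and

$$v^{\rm T}(W-T)u=(F^{\rm T}v)^{\rm T}\,[F^{-1}WH^{-1}-F^{-1}TH^{-1}]\,(Hu).$$

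As $T$ ranges over the upper triangular matrices, so does $F^{-1}TH^{-1}$. Moreover, $F^{\rm T}$ maps the space of vectors supported after $\tau$ onto itself, and $H$ does the same for vectors supported up to $\tau$. The norm of the $\tau$th submatrix of $F^{-1}WH^{-1}$ is therefore the inner supremum in the definition of $k(W)$. Arveson's theorem now supplies $T$.

For $N=\infty$, apply this to each leading finite section of $W$. The resulting matrices satisfy (7) with $k=k(W)$ and have uniformly bounded entries. A subsequence converges entry by entry, and its limit is upper triangular and satisfies (7). This proves part (i).

For Toeplitz $W$, the equivalence between the angle and an approximation of this kind goes back to Helson and Szegő (1960) and Cotlar and Sadosky (1979).

### 2.4. Two chains that look alike

Given $R<R^*$, use (4) to choose $\tau$, $a$ and $b$ with

$$\|a\|^2>R\,\|a-b\|^2.$$

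Let both vectors be supported on times up to some finite $M\le N$, and scale them together so that $|b_t|\le1$.

The aim is an early chain whose values follow the profile $a$, with a sign that appears in the observations only after time $\tau$. Deterministic rewards would reveal that sign too soon, so it is hidden in a small bias of random rewards.

Put $h_s=a_s-\gamma a_{s+1}$ for $s\le\tau$. For small $\eta>0$, let $\xi,r_1,\dots,r_\tau\in\{-1,1\}$ have the joint distribution

$$\Pr(\xi,r_1,\dots,r_\tau)=2^{-\tau-1}\Big(1+\eta\,\xi\sum_{s\le\tau}h_sr_s\Big).\tag{12}$$

Every sequence has $M$ states. Its rewards are $r_1,\dots,r_\tau$, followed by zeros. Its observation at time $t$ is $\xi b_t$, which vanishes for $t\le\tau$.

In both chains the state at time $t$ records $t$ and the rewards received so far. In the *early* chain it always records $\xi$ as well. In the *late* chain it records $\xi$ only when $t>\tau$. Starting and transition probabilities are the conditional probabilities given by (12). Each state determines its predecessors, so both processes are Markov. Their observed sequences have the same distribution.

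Summing (12) over $\xi$ shows that $r_1,\dots,r_\tau$ are independent fair signs. All values in the late chain are therefore zero, and

$$L^{\rm late}(w)=w^2\|b\|^2.$$

In the early chain, for $t\le s\le\tau$,

$$\mathbb E[r_s\mid\xi,r_1,\dots,r_{t-1}]=\frac{\eta\,\xi h_s}{1+\eta\,\xi\sum_{j<t}h_jr_j}.$$

The sum $\sum_{s=t}^\tau\gamma^{s-t}h_s$ telescopes to $a_t$. Hence $e^*(i_t)=\eta\xi a_t+O(\eta^2)$, and on every sequence the error is

$$u=\xi(wb-\eta a)+O(\eta^2),\tag{13}$$

where the last term does not depend on $w$.

Let $p_0$ be the least value of $\|u\|^2$ over sequences when $w=0$, and $p_1$ its greatest value when $w=\eta$. Then

$$p_0=\eta^2\|a\|^2+O(\eta^3),\qquad p_1=\eta^2\|a-b\|^2+O(\eta^3).$$

Fix $\eta$ so small that $p_0>Rp_1$. Then fix $0<\epsilon<1$ so small that

$$\sqrt{(1-\epsilon)p_0}>\sqrt\epsilon+\sqrt{Rp_1+\epsilon}.\tag{14}$$

The minimum of $L^{\rm late}$ is zero, and that of $L^{\rm early}$ is at most $p_1$. By the triangle inequality, for every $w$,

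$$\sqrt{L^{\rm late}(w)}+\sqrt{L^{\rm early}(w)}\ge\sqrt{p_0}.\tag{15}$$

The learner's output has the same distribution on both chains, so Minkowski's inequality gives

$$\sqrt{\mathbb EL^{\rm late}(\hat w_n)}+\sqrt{\mathbb EL^{\rm early}(\hat w_n)}\ge\sqrt{p_0}.$$

If (6) failed on both chains, this would contradict (14).

When $\gamma=1$ the rewards can be withheld and their sum paid at absorption. Add the running total $\sum_{j<t}r_j$ as a second component of the observation. In both chains the value of each state increases by exactly this total, so the weights $(w,1)$ reproduce the former errors. The late chain is predicted perfectly by $(0,1)$. For any $\mathbf w$, the difference between the prediction sequences of $\mathbf w$ and $(0,1)$ has the same distribution in both chains, and its mean square norm is $L^{\rm late}(\mathbf w)$. So (15) holds for all $\mathbf w$, and the argument is unchanged. This proves part (ii).

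### 2.5. Named states

On a fixed chain, a learner that knows the names of the states can eventually estimate the whole model. Part (iii) says that names do not help until states begin to repeat. The proof is a standard birthday argument.

Let $J=\lceil n^2/\epsilon\rceil$. Replace the late chain by $J$ copies of itself, one of which is chosen uniformly at the start of each sequence. For each function $\chi:\{1,\dots,J\}\to\{-1,1\}$, form a chain whose $j$th copy is the early chain conditioned on $\xi=\chi(j)$. In all these chains, name a state by its copy, its time and its past rewards, together with $\xi$ if $t>\tau$.

The bounds defining $p_0$ and $p_1$ hold on every sequence. So for every $\chi$ the error $L^\chi$ satisfies $L^\chi(\eta)\le p_1$, and (15) holds with $L^\chi$ in place of $L^{\rm early}$.

Now choose $\chi$ uniformly at random. With probability at least $1-\epsilon$, the $n$ sequences use different copies. Given that event their signs are independent and fair, and the named data have exactly the distribution they have in the late chain. Couple the two experiments so that the learner's outputs agree on that event. Then (15) and Minkowski's inequality give

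$$\sqrt{\mathbb EL^{\rm late}(\hat w_n)}+\sqrt{\mathbb E_\chi\mathbb EL^\chi(\hat w_n)}\ge\sqrt{(1-\epsilon)p_0}.$$

By (14), inequality (6) holds for the late chain or for some $\chi$. Each chain has $O(J)$ states. This completes the proof of theorem W.

The comparison weight $\eta$ does not depend on $n$. For finite $N$, therefore, the leading constant $R^*$ in a guarantee such as (11), which is uniform in the number of states, cannot be lowered even with the help of names.

## 3. The TD(λ) error

For λ < 1 the matrix $W_\lambda$ is not diagonal, so the construction in section 2.4 applies with $R=1$. At $w=0$ the derivative of $L_\lambda$ then vanishes on the late chain but not on the early one. Consequently, no function of the weights and of any number of observed sequences has the completed derivative as its expected value on all chains. This section measures the size of the failure.

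### 3.1. The optimal ratios

Call the forward rule with $T=T_\lambda+cI$ the *blend* with coefficient $c$. It adds $c$ times the LMS update to that of TD(λ), and needs just two eligibility traces:

$$\mathbf g=\sum_{t=1}^m\delta_t\sum_{s=1}^t\big[(\gamma\lambda)^{t-s}+c\,\gamma^{t-s}\big]\,\mathbf x_{i_s}.$$

Mixtures of returns go back to Watkins (1989), and Daley, White and Machado (2024) studied their variance. The point here is the optimality of a particular mixture.

**Theorem L** *Let $0\le\lambda<1$, and measure error by $L_\lambda$.*

*(a) Let $\gamma=1$, $2\le N<\infty$ and $\ell=(1+\lambda)/(1-\lambda)$. The least ratio of any learner is*

$$R^*=1+\frac{\lfloor N^2/4\rfloor}{\ell(N+\ell)}.\tag{16}$$

*The blend with $c=1/(2+(1-\lambda)N/\pi)$ has ratio $N/(\pi\ell)+5/2$. For each $\lambda'\in[0,1]$, TD($\lambda'$) has no ratio smaller than $(N+1)^2/(8\pi^2\ell^2)$.*

*(b) Let $0<\gamma<1$ and $N=\infty$. The least ratio of any learner is*

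$$R^*=\frac{1+\rho}2,\qquad\text{where}\quad\rho=\frac{1-\gamma^2\lambda}{\sqrt{(1-\gamma^2)(1-\gamma^2\lambda^2)}}.\tag{17}$$

*The blend with $c=\sqrt{(1-\gamma^2)/(1-\gamma^2\lambda^2)}$ attains it. TD(λ) has no ratio smaller than $\rho^2$. For each $\lambda'\in[0,1]$, TD($\lambda'$) has no ratio smaller than $\frac14\big[1+\gamma^2(1-\lambda)^2/(1-\gamma^2)\big]$.*

For example, take λ = 0 and γ = 0.99. TD(0) can incur fifty times the minimum error. The blend with $c\approx0.14$ has ratio less than 4.05, and no learner has ratio 4.04. Letting $N\to\infty$ in (16) shows that without discounting or a bound on the horizon there is no finite ratio.

Sections 3.2–3.4 and the appendix give the proof. Throughout, $W=W_\lambda$. For finitely supported $u$ write $\hat u(\zeta)=\sum_tu_t\zeta^t$, and let $\int$ denote the average over the unit circle. When $\gamma\lambda<1$, Parseval's identity gives

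$$\|u\|^2=\int(\operatorname{Re}f_\lambda)\,|\hat u|^2,\qquad f_\lambda(\zeta)=\frac{1-\gamma\zeta}{1-\gamma\lambda\zeta}.\tag{18}$$

### 3.2. The undiscounted case

Write $u=(I-\lambda S)p$ and $y=T_\lambda u=(I-S)p$. Expanding $u^{\rm T}y$, and using $|p|^2-|Sp|^2=p_1^2$, gives

$$u^{\rm T}T_\lambda u=\frac{1+\lambda}2|y|^2+\frac{1-\lambda}2p_1^2,\qquad p_1=\sum_ty_t.\tag{19}$$

So $W$ is admissible. Equation (19) holds for λ = 1 as well.

The diagonal entries of $W$ are 1, and the others are $-\frac12(1-\lambda)\lambda^{|s-t|-1}$. The block linking past and future therefore has rank one:

$$a^{\rm T}Wb=-\frac{1-\lambda}2\Big(\sum_{s\le\tau}\lambda^{\tau-s}a_s\Big)\Big(\sum_{t>\tau}\lambda^{t-\tau-1}b_t\Big).$$

Let $W^{(j)}$ be the $j\times j$ section of $W$, and let $q=(1,\lambda,\dots,\lambda^{j-1})^{\rm T}$. Each section is unchanged by reversing time. By the Cauchy–Schwarz inequality, the largest squared cosine at $\tau$ is $\omega_\tau\omega_{N-\tau}$, where

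$$\omega_j=\frac{1-\lambda}2\,q^{\rm T}[W^{(j)}]^{-1}q.$$

To evaluate this, put $\nu=\lambda/(1-\lambda)$. Then $\ell=1+2\nu$ and $\sum_{i\ge0}\lambda^i(\nu-i)=0$. Define $v_t=j+1+\nu-t$ for all integers $t$. The doubly infinite version of $W$ annihilates $v$, since its rows are symmetric and sum to zero. Thus for $1\le s\le j$,

$$\sum_{t=1}^jW_{st}v_t=\frac{1-\lambda}2\Big[\sum_{t\le0}\lambda^{s-t-1}v_t+\sum_{t>j}\lambda^{t-s-1}v_t\Big]=\frac{j+\ell}2\,\lambda^{s-1},$$

because the second sum in the bracket vanishes. For the same reason,

$$\sum_{t=1}^j\lambda^{t-1}v_t=\sum_{t=1}^\infty\lambda^{t-1}v_t=\frac j{1-\lambda}.$$

Hence $\omega_j=j/(j+\ell)$, and

$$\frac1{1-\omega_\tau\omega_{N-\tau}}=1+\frac{\tau(N-\tau)}{\ell(N+\ell)}.$$

Maximizing over $\tau$ and applying theorem W proves (16). The bound for the blend is proved in the appendix.

### 3.3. The discounted case

Put

$$\beta=\gamma\lambda,\qquad\kappa=\frac{\gamma-\beta}{1-\gamma\beta},\qquad\psi(\zeta)=\frac{\zeta-\beta}{1-\beta\zeta}.$$

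The map $\psi$ takes the unit circle onto itself, and direct calculation gives

$$\frac{1-\beta^2}{1-\gamma\beta}\,f_\lambda=1-\kappa\psi,\qquad\rho^2=\frac1{1-\kappa^2}.\tag{20}$$

Define $k\in(0,1)$ by $\kappa=2k/(1+k^2)$. Then $\rho=(1+k^2)/(1-k^2)$, so $1/(1-k^2)=(1+\rho)/2$. It will be shown that $k(W)=k$.

Let $\phi=1-k\psi$. On the circle,

$$|\phi|^2=(1+k^2)(1-\kappa\operatorname{Re}\psi),$$

which is a positive multiple of $\operatorname{Re}f_\lambda$. So $W$ is admissible. Ratios are unaffected by scaling, so take $\|u\|^2=\int|\phi|^2|\hat u|^2$ in this subsection.

For the upper bound, let $T=(1-k^2)\phi(S)$, which is upper triangular. On the circle,

$$|\phi|^2-(1-k^2)\phi=k\,\phi\,(k-\bar\psi),\qquad|k-\bar\psi|=|\phi|.$$

The symbol of $W-T$ therefore has modulus exactly $k|\phi|^2$. Parseval's identity and the Cauchy–Schwarz inequality give (7). By (20), $\phi$ is a positive multiple of $f_\lambda+c$, where

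$$c=\Big(\frac\kappa k-1\Big)\frac{1-\gamma\beta}{1-\beta^2}=\sqrt{\frac{1-\gamma^2}{1-\beta^2}}.$$

So this rule is the stated blend, and it has ratio $(1+\rho)/2$.

For the lower bound, allow time to run over all integers, and define $b$ and its mirror image $a$ by

$$\hat b(\zeta)=\frac{\sqrt{1-\beta^2}}{(1-\beta\zeta)\,\phi(\zeta)},\qquad a_t=b_{-1-t}.$$

The function $\hat b$ is analytic on the closed disc. Thus $b$ is supported on $t\ge0$ and $a$ on $t<0$. Both have norm one. Since $\bar\phi=1-k/\psi$ on the circle,

$$a^{\rm T}Wb=\int|\phi|^2\,\zeta\,\hat b^2=\frac1{2\pi i}\oint\frac{1-\beta^2}{(1-\beta\zeta)^2}\,\frac{\psi-k}{\psi\,\phi}\,d\zeta=-k.$$

The only pole inside the circle is at $\beta$, where $\psi=0$, $\phi=1$ and $\psi'=1/(1-\beta^2)$. Changing the sign of $b$, truncating both sequences and translating them to positive times shows that $k(W)\ge k$. Theorem W now gives (17).

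Since $|1-\phi|=k$, the matrix $\phi(S)$ also satisfies (7) for $W=I$. The same blend therefore has ratio $(1+\rho)/2$ for the ordinary square error too.

### 3.4. The TD family

Let $T=T_{\lambda'}$, and restrict $T$ and $W$ to a finite number $M$ of time steps. Write $\|y\|_*^2=y^{\rm T}W^{-1}y$. For any $u\ne0$, put

$$v=u-\frac{u^{\rm T}Tu}{\|Tu\|_*^2}\,W^{-1}Tu,$$

so that $v^{\rm T}Tu=0$. Consider a chain that passes deterministically through $M$ states, with scalar observations $v_t$ and with rewards chosen so that $e^*(i_t)=-u_t$. The update of TD($\lambda'$) vanishes at $w=0$, where the error sequence is $u$. At $w=-1$ the error sequence is $u-v$. So TD($\lambda'$) has no ratio smaller than

$$\frac{\|u\|^2}{\|u-v\|^2}=\frac{\|u\|^2}{u^{\rm T}Tu}\cdot\frac{\|Tu\|_*^2}{u^{\rm T}Tu}.\tag{21}$$

The two factors are Rayleigh quotients in the inner product defined by the symmetric part of $T$. Take a unit maximizer of each, with signs chosen so that the angle between them is at most a right angle. Their bisector attains at least half of each maximum. The first maximum is at least one, since $W_{11}=T_{11}=1$.

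The supremum of (21) is therefore at least a quarter of the maximum of the second factor. When $\lambda'=\lambda$ the first factor is identically one, and the quarter is not needed. For $y=Tu$, the Cauchy–Schwarz inequality bounds the second factor below by

$$\frac{|y|^4}{\|y\|^2\;u^{\rm T}Tu}.\tag{22}$$

In case (a), take $M=N$, $\theta=2\pi/(N+1)$ and $y_t=\sin\theta t$. These entries sum to zero, so (19) for $\lambda'$ gives $u^{\rm T}Tu\le|y|^2$. On the circle,

$$\operatorname{Re}f_\lambda=\frac{(1+\lambda)(1-\operatorname{Re}\zeta)}{|1-\lambda\zeta|^2}\le\ell^2\operatorname{Re}f_0.$$

Since $W_0y=(1-\cos\theta)y$, it follows that $\|y\|^2\le\frac12\ell^2\theta^2|y|^2$. Thus (22) is at least $(N+1)^2/(2\pi^2\ell^2)$, which proves the stated bound.

In case (b), take $u_t=\cos\theta t$ for a fixed $0<\theta<\pi$, and let $M\to\infty$. The entries of $T$ and $W$ decay geometrically away from the diagonal, so the ends of the sequence contribute $O(1)$ to quadratic forms of order $M$. Hence (22) tends to

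$$\frac{|f_{\lambda'}|^2}{\operatorname{Re}f_\lambda\,\operatorname{Re}f_{\lambda'}}=\frac1{\operatorname{Re}f_\lambda\,\operatorname{Re}(1/f_{\lambda'})},$$

evaluated at $\zeta=e^{i\theta}$.

If $\lambda'=\lambda$, this is $\sec^2(\arg f_\lambda)$, whose maximum is $\rho^2$ by (20). For general $\lambda'$, choose $\cos\theta=\gamma$. Then $1/f_{\lambda'}=\lambda'+(1-\lambda')/(1-\gamma\zeta)$ has real part one for every $\lambda'$. In particular $\operatorname{Re}f_\lambda=|f_\lambda|^2$, and the limit is

$$|f_\lambda|^{-2}=1+\frac{\gamma^2(1-\lambda)^2}{1-\gamma^2}.$$

Together with the appendix, this completes the proof of theorem L.

### 3.5. Nonabsorbing chains

Much of the later literature considers a finite, irreducible, aperiodic chain observed along one trajectory. In (1), $Q$ is then its transition matrix and $D$ holds its stationary probabilities. For $\gamma<1$ the constant $(1+\rho)/2$ is unchanged, in the following sense.

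First, the fixed point of the blend's mean update has error at most $(1+\rho)/2$ times the minimum. To see this, apply (9) to the first $M$ steps of a stationary trajectory, take expectations, divide by $M$, and let $M\to\infty$. The matrices are Toeplitz with summable diagonals. So the left side tends to a multiple of the inner product of $\mathbf w-\mathbf w^\circ$ with the mean update, which is zero at the fixed point. The right side tends to a positive multiple of $(1-k^2)L_\lambda(\mathbf w)-L_\lambda(\mathbf w^\circ)$.

Second, no learner whose weights converge in probability can guarantee a smaller ratio for their limit. In both chains of section 2.4, replace the terminal states by one resting state, with zero observation and reward, from which a new sequence starts with probability 1/2 at each step. Rewards have mean zero, so the resting state has value zero and the other values are unchanged.

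Errors in different passes through the chain are independent of each other and of the resting times, and they have mean zero. The stationary error is therefore the former error divided by the mean length of a cycle. The two trajectories still have the same observed distribution. A finite ratio on the late chain forces the limit to be $w=0$ on both, and on the early chain this has ratio greater than $R$.

### 3.6. The Bellman error

The same pair of chains gives an exact form of Sutton and Barto's observation. Return to absorbing chains, and write $|f|_D^2=f^{\rm T}Df$ and $B=I-\gamma Q$. The mean square Bellman error is

$$\mathrm{BE}(\mathbf w)=|B(X^{\rm T}\mathbf w-\mathbf e^*)|_D^2.$$

This is the objective of residual methods (Baird, 1995; Scherrer, 2010), and TD(0) does not minimize it. Nevertheless:

**Theorem B** *For $0<\gamma<1$ and $N=\infty$, the least ratio of any learner for the mean square Bellman error is $1/(1-\gamma^2)$, and TD(0) attains it.*

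For the upper bound, note that the convergence argument at the end of section 2.2 needs only (10) and positive definiteness. So TD(0) converges in mean square to its fixed point. Let $f$ be the error there, as a function of the state, and let $f-v$ be the error at any other weights. The fixed point equation says that $v^{\rm T}DBf=0$.

Jensen's inequality and $\sum_id_iQ_{ij}\le d_j$ give $|Qv|_D\le|v|_D$, and so

$$|Bv|_D^2-|(\gamma I-Q)v|_D^2=(1-\gamma^2)(|v|_D^2-|Qv|_D^2)\ge0.$$

Since $Bv=(1-\gamma^2)v+\gamma(\gamma I-Q)v$, it follows that $(Bv)^{\rm T}DBf\le\gamma|Bv|_D|Bf|_D$. Therefore

$$|B(f-v)|_D^2\ge|Bf|_D^2-2\gamma|Bv|_D|Bf|_D+|Bv|_D^2\ge(1-\gamma^2)|Bf|_D^2.$$

For the lower bound, use section 2.4 with $\tau=1$, $a_1=1$, and $b_t=-\gamma^{t-1}$ for $2\le t\le M$. On the late chain, BE is a positive multiple of $w^2$. Any learner with a finite ratio thus has $\mathbb E\hat w_n^2\to0$, and its expected error on the early chain tends to $\mathrm{BE}(0)$.

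The early states know $\xi$, so (13) gives

$$\mathrm{BE}(0)=\eta^2+O(\eta^3),\qquad\mathrm{BE}(\eta)=\eta^2|(I-\gamma S)(a-b)|^2+O(\eta^3).$$

Here $a-b=(1,\gamma,\dots,\gamma^{M-1})$, and $|(I-\gamma S)(a-b)|^2\to1-\gamma^2$ as $M\to\infty$. Taking $M$ large and then $\eta$ small proves the theorem.

## 4. Conclusions

The failure of backward training reflects a limit on what observed sequences can reveal. An error that links different times depends on when the state of the chain came to determine a future event, and the observations need not show this. For every admissible quadratic cost, the resulting worst-case loss is fixed exactly by the angle between past and future, and a forward rule loses no more.

For the TD(λ) error with fixed λ < 1, the optimal ratio is of order $N$ without discounting and $(1-\gamma)^{-1/2}$ with it. Each TD($\lambda'$) has a ratio of order at least $N^2$ and $(1-\gamma)^{-1}$ respectively. Blending TD(λ) with LMS closes this gap, exactly so in the discounted case.

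These are worst-case statements about learners that cannot restart the chain from a chosen state. The bad chain for TD($\lambda'$) depends on $\lambda'$, so section 3.4 does not settle how well a $\lambda'$ tuned to each chain can do, although theorem W still bounds any learner that tunes it from data. No claim is made that the remainder terms in (11) are optimal.

## Appendix: The undiscounted blend

Let $\gamma=1$, $c=1/(2+(1-\lambda)N/\pi)$ and $T=T_\lambda+cI$. It must be shown that a multiple of $T$ satisfies (7) with a suitable $k$. Put $K=2/(1+\lambda)$. In the notation of (19),

$$K\|u\|^2=|y|^2+p_1^2/\ell.\tag{23}$$

In particular $|T_\lambda u|^2\le K\|u\|^2$. Reversing time exchanges $T_\lambda$ with its transpose and preserves $W$, so also $|T_\lambda^{\rm T}u|^2\le K\|u\|^2$.

The next step is to bound $|u|$. Let $h=\lceil\ell\rceil$. Extend $p$ to the left by a linear ramp that reaches zero at time $1-h$, and put $p_{N+1}=0$. The extended sequence vanishes at both ends and has $N+h$ increments. Their squares sum to $|y|^2+p_1^2/h$, which is at most $K\|u\|^2$ by (23).

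The least eigenvalue of the corresponding second difference matrix is $4\sin^2\frac{\pi}{2(N+h)}$. Since $1/\sin x\le1/x+1$ on $(0,\pi/2]$,

$$|p|\le\Big(\frac{N+h}\pi+\frac12\Big)\sqrt K\,\|u\|.$$

Now $u=\lambda y+(1-\lambda)p$ and $(1-\lambda)h\le2$. Therefore

$$|u|\le\Big(\frac{(1-\lambda)N}\pi+2\Big)\sqrt K\,\|u\|=\frac{\sqrt K}c\,\|u\|.$$

It follows that for every $v$,

$$|T^{\rm T}v|^2=|T_\lambda^{\rm T}v|^2+2c\|v\|^2+c^2|v|^2\le2(K+c)\|v\|^2.$$

By duality, $\|Tu\|_*^2\le2(K+c)|u|^2$. Take $s=c/(K+c)$. Then

$$\|(W-sT)u\|_*^2=\|u\|^2-2s\big(\|u\|^2+c|u|^2\big)+s^2\|Tu\|_*^2\le(1-2s)\|u\|^2.$$

So $sT$ satisfies (7) with $k^2=1-2s$. By section 2.2, the blend has ratio

$$\frac1{2s}=\frac12+\frac1{(1+\lambda)c}\le\frac N{\pi\ell}+\frac52.$$

For fixed λ, the quotient of this bound by (16) tends to $4/\pi$ as $N\to\infty$.
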